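# Identification and Estimation of Causal Effects When Complete Cases Are the Most Frequent Missingness Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

When confounders are missing not at random, a logistic missingness model can leave the average causal effect unidentified. A common remedy is to assume that the direction of the missingness is known. We show that the observed frequencies of the missingness patterns can replace this assumption. Under a multinomial logit model for any set of patterns, the number of full data distributions compatible with the data is at most the rank of the complete cases in the frequency table. The bound holds in three large outcome models, one of which leaves the baseline distribution unspecified apart from a tail condition, and it is attained for every frequency table. Identification is therefore guaranteed exactly when no pattern is more frequent than the complete cases. We also give a root-$n$ estimator that uses no information on signs.

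## 1 Introduction

Adjustment for confounding is harder when some confounders are only partly recorded. If the chance of recording a confounder depends on its own value, the confounder is missing not at random (MNAR), and the average causal effect is in general not identifiable.

Most solutions exclude a variable from the missingness mechanism. Ding and Geng (2014) studied several such restrictions in randomised experiments. Miao and Tchetgen Tchetgen (2018) used a shadow variable. Yang, Wang and Ding (2019) excluded the outcome, and Zuo et al. (2026) obtained related results for conditional effects when the treatment and outcome may also be missing. Sun and Fu (2023) allowed the missingness of one confounder to depend on the outcome, and excluded the treatment instead. Their results on the full data distribution use a logistic missingness model, with a different side condition for each outcome family. Gaussian outcomes require the sign of a missingness coefficient. Extreme value regression must exclude the exponential case. For binary outcomes no condition of this kind is imposed.

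The sign problem is familiar for missing outcomes (Wang, Shao and Kim, 2014). In the Gaussian linear model, Miao, Ding and Geng (2016) showed that at most two parameter values are equivalent, that their missingness slopes have opposite signs, and that this happens exactly when certain testable parameter constraints hold. Cui, Guo and Yang (2017) studied generalised linear models. Liu, Li and Qin (2022) and Beppu et al. (2022) instead modelled the outcomes of respondents. These results concern a single missing indicator and a specified outcome family.

We ask how much data must be missing before the direction of the missingness can be in doubt. The question has an exact answer, for any number of partially observed confounders. List the missingness patterns in decreasing order of frequency, breaking ties in favour of the complete cases. If the complete cases come $N$th, then at most $N$ values of the average causal effect are compatible with the data. Conversely, for every frequency table, any $N$ distinct numbers can be those values. With one partially observed confounder, identification is thus guaranteed exactly when at most half of its values are missing. To our knowledge this connection is new.

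The result requires no parametric outcome family, and in two of our three outcome models it requires no exclusion restriction. It covers the exponential case left out by Sun and Fu (2023). We also show that their theorem for binary outcomes needs an additional condition, and we supply one.

Section 2 gives the identification results, Section 3 develops an estimator, and Section 4 concludes. The theorems are proved in the appendices.

## 2 Identification

### 2.1 Notation and Assumptions

Let $A$ be a binary treatment, $C=(C_1,\ldots,C_m)^{\mathrm T}$ the confounders, and $Y$ a real outcome with potential outcomes $Y(0),Y(1)$. Write $W=(A,C^{\mathrm T})^{\mathrm T}$. We assume
$$Y=Y(A),\tag{2.1}$$
$$0<P(A=1\mid C)<1,\tag{2.2}$$
$$\{Y(0),Y(1)\}\perp\!\!\!\perp A\mid C.\tag{2.3}$$
The average causal effect $\tau=E\{Y(1)-Y(0)\}$ is then determined by the distribution of $(W,Y)$, which we call the full data distribution. We take the potential outcomes to be integrable, and $Y$ to be nondegenerate given $W=w$ for almost every $w$.

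The variables $A$ and $Y$ are always observed. Let $R\in\{0,\ldots,K\}$, $K\geq1$, index the missingness pattern. The value $R=0$ denotes a **complete case**, and each other value denotes a different nonempty set of missing confounders. The patterns need not be monotone. We assume
$$\pi_r(w,y):=P(R=r\mid W=w,Y=y)=\frac{e^{M_r(w)+\alpha_ry}}{S(w,y)},\qquad S(w,y)=\sum_{j=0}^Ke^{M_j(w)+\alpha_jy}.\tag{2.4}$$
Here $M_0=\alpha_0=0$, the other $M_r$ are unknown measurable functions, and the slopes $\alpha_0,\ldots,\alpha_K$ are distinct. Tchetgen Tchetgen, Wang and Sun (2018) used multinomial logit models for patterns under different restrictions. Treatment-independent missingness is the further condition
$$M_r(a,c)\text{ does not depend on }a,\qquad r=1,\ldots,K,\tag{2.5}$$
which we impose only where stated. For $K=1$, conditions (2.4) and (2.5) give the logistic model of Sun and Fu (2023) with its confounder term left unspecified.

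Let $\rho_r=P(R=r)$. The rank of the complete cases is
$$N(\rho)=1+\#\{r:\rho_r>\rho_0\}.\tag{2.6}$$

A *law* is a distribution of $(W,Y,R)$ satisfying these assumptions, and a *model* is a set of laws. Two laws are *equivalent* if they give the same distribution of the observed data. A quantity is *identifiable* at a law if it has the same value at all equivalent laws in the model. The following example adapts the sign reversal of Miao, Ding and Geng (2016) so that the causal effect is reversed as well.

**Example 1.** Let $m=K=1$, $v>0$ and $v_a=(2-a)v$. Fix any distribution of $(A,Y)$ with $P(A=1)=1/2$. Define two laws $P_+$ and $P_-$ by
$$C=Y+Z,\qquad Z\mid A=a,Y\sim\mathcal N(\pm v_a/2,\,v_a),\qquad \pi_1=\operatorname{expit}\{\pm(C-Y)\}.$$
Passing from $P_+$ to $P_-$ multiplies the density of $Z$ by $e^{-z}$ and multiplies $\pi_0$ by $e^{z}$, so the complete cases agree. The distribution of $(A,Y)$ is common, so the incomplete cases agree by subtraction. The missing proportion $\rho_1$ is continuous in $v$, with limits $1/2$ as $v\to0$ and $1$ as $v\to\infty$.

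Now take $Y\mid A=a\sim\mathcal N\{0,(1+a)v\}$. Under $P_\pm$,
$$Y\mid a,c\sim\mathcal N\left\{\frac{(1+a)c\mp v}{3},\frac{2v}{3}\right\},\qquad \operatorname{logit}P(A=1\mid c)=\frac v8\mp\frac c6,$$
and $\tau=E(C)/3=\pm v/4$. At every missing proportion in $(1/2,1)$, standard regression models satisfying (2.5) can therefore leave the sign of $\tau$ undetermined.

### 2.2 A General Identification Strategy

Let $Q(\cdot)=P\{(W,Y)\in\cdot\,,R=0\}$. This measure is observed, and the full data distribution is $S\,dQ=dQ/\pi_0$. Hence two equivalent laws $P$ and $P'$ satisfy
$$P'(dy\mid w)\ \propto\ \frac{S'(w,y)}{S(w,y)}\,P(dy\mid w)\tag{2.7}$$
for almost every $w$. Primes always refer to the second law. In the outcome models of Section 2.3, (2.7) will force
$$S'(w,y)=e^{g(w)+b(w)y}S(w,y)\quad\text{for almost every }w\text{ and all }y\in\mathbb R,\tag{2.8}$$
for some real functions $g$ and $b$. We first derive the consequences of (2.8).

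**Proposition 1.** If (2.8) holds, there is a permutation $\sigma$ of $\{0,\ldots,K\}$, not depending on $w$, such that $\pi_r'=\pi_{\sigma(r)}$ for all $r$.

**Proof.** Exponentials with distinct slopes are linearly independent, so the sets $\{\alpha_r'\}$ and $\{\alpha_r+b(w)\}$ coincide. Thus $b(w)=\max_r\alpha_r'-\max_r\alpha_r$ is a constant $b$. Define $\sigma$ by $\alpha_r'=\alpha_{\sigma(r)}+b$. Comparing coefficients gives $M_r'=M_{\sigma(r)}+g$, and the claim follows from (2.4). ∎

The only remaining question is which of the $K+1$ functions $\pi_r$ belongs to the complete cases. The pattern frequencies limit the possible answers.

**Proposition 2.** A family of equivalent laws, every two of which satisfy (2.8), contains at most $N(\rho)$ different full data distributions.

**Proof.** Fix one member, with pattern probabilities $\pi_r$. By Proposition 1, each member has $\pi_0'=\pi_s$ for some $s$, and its full data distribution is then $dQ/\pi_s$. Let $\mathcal S$ be the set of indices $s$ that occur, so that $0\in\mathcal S$. Put
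$$m_{sr}=\int\frac{\pi_r}{\pi_s}\,dQ .$$
Every member satisfies $\rho_r=\int(\pi_r'/\pi_0')\,dQ$. Therefore, for each $s\in\mathcal S$, the vector $(m_{s0},\ldots,m_{sK})$ is a rearrangement of $\rho$.

For $s\in\mathcal S$ define $\ell_s=E\{\log(\pi_s/\pi_0)\mid R=0\}$. This is finite, because $|\log x|\le x+1/x$ and both $m_{0s}$ and $m_{s0}$ are finite. Choose $s\in\mathcal S$ with the smallest $\ell_s$. For any other $r\in\mathcal S$, the variable
$$\log(\pi_r/\pi_s)=M_r(W)-M_s(W)+(\alpha_r-\alpha_s)Y$$
is not constant under $Q$. Jensen's inequality gives
$$m_{sr}=\rho_0E(\pi_r/\pi_s\mid R=0)>\rho_0\,e^{\ell_r-\ell_s}\ge\rho_0 .$$
So at least $|\mathcal S|-1$ entries of $\rho$ exceed $\rho_0$. ∎

### 2.3 Identification with Assumptions on the Outcome

**Theorem 1.** *Assume (2.1)–(2.4), and that the distribution of $Y$ given $W=w$ has infinite support for almost every $w$. In each of the following models, at most $N(\rho)$ full data distributions are compatible with a given distribution of the observed data.*

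*(a) **Shift model.** Condition (2.5) holds. For almost every $c$, the distribution of $Y$ given $A=1,C=c$ is that given $A=0,C=c$ shifted by some $\tau(c)\neq0$, and the set $\{t:E(e^{tY}\mid A=0,C=c)<\infty\}$ is not a bounded open interval.*

*(b) **Unknown exponential family.** Given $W=w$, the outcome has density $\exp\{\sum_{j=1}^d\eta_j(w)T_j(y)\}$ with respect to a $\sigma$-finite measure $\nu$. The measure $\nu$, the finite dimension $d$ and the measurable functions $\eta_j,T_j$ are all unknown. In addition,*
$$P\{S(W,z)=0\}=0\quad\text{for every }z\in\mathbb C.\tag{2.9}$$

*(c) **Analytic log density.** For almost every $w$, the outcome is concentrated on an open interval $I_w$ and has a positive density there, whose logarithm extends holomorphically to $I_w\cup(\mathbb C\setminus\mathbb R)$.*

The proof is in Appendix A. It compares the complex zeros of $S$ and $S'$. Fefferman (1994) used complex singularities in a similar way to identify neural networks.

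*Remark 1.* In (a) the control distribution may change arbitrarily with $c$ and need not have a density. The tail condition holds as soon as one tail has all exponential moments or has none. This covers bounded, Gaussian, Gumbel and Student $t$ outcomes, but not logistic or Laplace outcomes.

Model (b) includes count outcomes. For $K=1$, condition (2.9) says that $M_1(W)$ has no atoms.

Model (c) contains the Gaussian, lognormal, gamma, beta, Weibull and Fréchet families, with every parameter an arbitrary function of $w$. In particular, it contains the outcome models in Theorems 1 and 2 of Sun and Fu (2023), including exponential regression.

The bound cannot be improved for any frequency table, even under treatment-independent missingness.

**Theorem 2.** *Fix any set of patterns and any probability vector $\rho$ with positive entries. Let $N=N(\rho)$, and let $t_0,\ldots,t_{N-1}$ be any distinct real numbers. There are $N$ equivalent laws with pattern frequencies $\rho$ whose average causal effects are $t_0,\ldots,t_{N-1}$. Each satisfies (2.5), has a conditionally Gaussian outcome with constant variance, and belongs to all three models of Theorem 1.*

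The proof is in Appendix B. Together the two theorems give an exact criterion.

**Corollary 1.** *In each model of Theorem 1, $\tau$ is identifiable at every law with pattern frequencies $\rho$ if and only if $\rho_0\ge\rho_r$ for all $r$. The same holds for the full data distribution.*

For instance, the frequencies $(0.30,0.28,0.22,0.20)$ guarantee identification although 70% of the records are incomplete. In the depression study of Sun and Fu (2023), income is missing for fewer than 20% of subjects, well inside the range where their Gaussian model needs no sign information.

*Remark 2.* The proof of Proposition 2 still applies when $Q$ is restricted to a subgroup of positive probability defined by $A$ and the fully observed confounders. Hence the whole full data distribution is identifiable if the complete cases rank first in just one such subgroup.

*Remark 3.* Models (b) and (c) do not assume (2.5). Permuting the $\pi_r$ preserves (2.5), so in these models the observed data determine whether missingness is treatment-independent, whatever the value of $\rho$.

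*Remark 4.* Suppose that $\alpha_1,\ldots,\alpha_K$ are nonzero but may be tied. Then $\rho_0\ge1/2$ still suffices. Appendix A gives (2.8) after terms with equal slopes are pooled, and $b$ is again constant. Comparing the terms free of $y$ gives $S'=S$ if $b=0$, and $\pi_0'=\sum_{r:\alpha_r=-b}\pi_r\le1-\pi_0$ otherwise. In the second case the Cauchy–Schwarz inequality yields
$$\rho_0^2<\int\frac{\pi_0'}{\pi_0}\,dQ\int\frac{\pi_0}{\pi_0'}\,dQ\le(1-\rho_0)^2 .$$

The threshold of one half also applies to binary outcomes.

**Theorem 3.** *Assume (2.1)–(2.5) with $K=1$ and $Y\in\{0,1\}$. Suppose that $C$ has a density on $\mathbb R^m$, and that $M_1(c)$ and $\operatorname{logit}P(Y=1\mid A=0,C=c)$ are affine in $c$. Then at most two full data distributions are compatible with the observed data, and only one if $\rho_1\le1/2$.*

The proof is in Appendix C. The next example shows that the threshold is exact.

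**Example 2.** In the construction of Example 1, let $(A,Y)$ be uniform on $\{0,1\}^2$. By Bayes' rule, the equivalent laws $P_\pm$ satisfy
$$\operatorname{logit}P(Y=1\mid a,c)=\mp\frac12+\frac{c-1/2}{2v}+a\,\frac{c-1/2}{2v}.$$
Their intercepts differ, and $\rho_1$ can be any number in $(1/2,1)$. Both laws meet the hypotheses of Theorem 3(b) in the arXiv version of Sun and Fu (2023), which asserts identifiability of the full data distribution. With the confounder distribution unrestricted, that statement needs a further condition, such as $\rho_1\le1/2$.

## 3 Estimation

Propositions 1 and 2 suggest estimating the pattern probabilities up to a permutation and then deciding which of them belongs to the complete cases. We carry this out in a submodel of Theorem 1(b).

### 3.1 Pairwise Likelihood and Choice of Label

Suppose that
$$P(dy\mid w)\propto\exp\{y\,\beta^{\mathrm T}f(w)\}\,\nu(dy),\qquad M_r(W)+\alpha_rY=\xi_r^{\mathrm T}X,\qquad X=(1,W^{\mathrm T},Y)^{\mathrm T}.\tag{3.1}$$
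Here $f$ is known, $\nu$ is an unknown measure with infinite support, and $\xi_0=0$. Put $\theta=(\beta,\xi_1,\ldots,\xi_K)$ and $l_\theta(w,y)=y\beta^{\mathrm T}f(w)-\log S_\theta(w,y)$. For independent observations $O_1,\ldots,O_n$, define
$$\Delta_{ij}(\theta)=l_\theta(W_i,Y_i)+l_\theta(W_j,Y_j)-l_\theta(W_i,Y_j)-l_\theta(W_j,Y_i),$$
$$h_\theta(O_i,O_j)=1(R_i=R_j=0)\log\operatorname{expit}\Delta_{ij}(\theta).$$
The sum $\sum_{i<j}h_\theta(O_i,O_j)$ is the pairwise log likelihood of Kalbfleisch (1978) and Liang and Qin (2000), which is free of $\nu$. It is unchanged by each *relabelling* $\xi_r\mapsto\xi_{\sigma(r)}-\xi_{\sigma(0)}$, so it cannot determine $\pi_0$ by itself. We proceed in two steps.

1. Find a maximiser $\tilde\theta$ of the pairwise likelihood over a parameter set $\Theta$.
2. Let $\bar X$ be the mean of $X$ among the complete cases. Relabel $\tilde\theta$ so that the index maximising $\tilde\xi_s^{\mathrm T}\bar X$ becomes $0$, and order the other indices by their slopes in $y$. Call the result $\hat\theta$.

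The order of the incomplete patterns does not affect $\pi_0$, and we list them in the true value $\theta_*$ by their slopes as well. We use the following conditions.

- **(R1)** $W$, $f(W)$ and $Y$ have finite fourth moments, and $\operatorname{var}(W)$ and $\operatorname{var}\{f(W)\}$ are nonsingular. Given the other components of $W$, the distribution of $C_1$ has no atoms.
- **(R2)** $\Theta$ is compact, is closed under relabelling, and contains $\theta_*$ in its interior. At each point of $\Theta$ the $K+1$ coefficients of $Y$ in $\xi_0,\ldots,\xi_K$ are distinct, and so are those of $C_1$.

**Theorem 4.** *Assume (2.4), (3.1), (R1), (R2) and $N(\rho)=1$. Then $H=-E\{\nabla^2h_{\theta_*}(O_1,O_2)\}$ is positive definite, and*
$$\sqrt n(\hat\theta-\theta_*)=\frac{2}{\sqrt n}\sum_{i=1}^nH^{-1}\psi(O_i)+o_p(1),\qquad\psi(o)=E\{\nabla h_{\theta_*}(o,O_2)\}.$$
*Consequently $\sqrt n(\hat\theta-\theta_*)$ converges in distribution to $\mathcal N\{0,\,4H^{-1}\operatorname{var}(\psi)H^{-1}\}$.*

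### 3.2 An Estimator of the Average Causal Effect

The weights $\hat S_i=S_{\hat\theta}(W_i,Y_i)$ can be inserted into the inverse probability weighted estimator of Sun and Fu (2023). Fit a logistic regression of $A$ on $C$ to the complete cases with these weights, and let $\hat e_i$ be the fitted values. Set
$$\hat\tau=\frac1n\sum_{i:R_i=0}\hat S_i\left\{\frac{A_iY_i}{\hat e_i}-\frac{(1-A_i)Y_i}{1-\hat e_i}\right\}.$$

**Theorem 5.** *Assume (2.1)–(2.3) and the conditions of Theorem 4. Suppose that $\operatorname{logit}P(A=1\mid C)$ is affine in $C$ and that $E(e^{t\|X\|})<\infty$ for all $t$. Then $\sqrt n(\hat\tau-\tau)$ is asymptotically Gaussian with mean zero.*

Theorems 4 and 5 are proved in Appendix D.

## 4 Conclusions

In the models considered here, the rank of the complete cases in the frequency table is the largest possible number of causal effects compatible with the data. When that rank is one, a condition on observable frequencies replaces prior knowledge of the direction of the missingness. A larger rank means that identification can fail, although it may still hold at a particular law or in a smaller model.

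The results depend on the logit form of (2.4) and its linearity in the outcome. We have not studied efficiency or finite-sample performance. We also do not know whether the tail condition in Theorem 1(a) can be removed.

## Appendix A: Proof of Theorem 1

We use an elementary fact about functions $\sum_jp_j(y)e^{a_jy}$, where the $a_j$ are distinct real numbers and the $p_j$ are real polynomials, not all zero.

**(F)** Such a function has finitely many real zeros.

Indeed, it is analytic, and a single term dominates as $y\to\infty$ and as $y\to-\infty$. Throughout, write $B=S'/S$ and regard it as a meromorphic function of its second argument $z\in\mathbb C$.

**Lemma 1.** *Fix $w$. The zeros of $S(w,\cdot)$ and $S'(w,\cdot)$ are nonreal and lie in a vertical strip. If $B(w,\cdot)$ has no zeros or poles, then $B(w,z)=e^{g+bz}$ with $g,b$ real.*

**Proof.** Both sums are positive on $\mathbb R$. When $|\operatorname{Re}z|$ is large, one term of each sum exceeds all the others combined in modulus. This proves the first claim. If $B$ has no zeros or poles, then $S$ and $S'$ are entire functions of order at most one with the same zeros and multiplicities. Hadamard's factorisation theorem gives $B=e^{g+bz}$. Positivity on $\mathbb R$ allows $g,b$ to be taken real. ∎

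**Lemma 2.** *Let $S$ and $S'$ satisfy (2.9), and let $\nu$ have infinite support. Suppose that, for almost every $w$, the function $\log B(w,\cdot)$ agrees $\nu$-almost everywhere with a member of one fixed finite-dimensional space. Then (2.8) holds.*

**Proof.** There are $w_1,\ldots,w_k$ such that, for almost every $w$ and suitable real coefficients $a_i(w)$,
$$\log B(w,y)-\sum_{i=1}^ka_i(w)\log B(w_i,y)=0\quad\text{for }\nu\text{-almost every }y.$$
The left side has infinitely many real zeros, and by Rolle's theorem so does its derivative. The derivative is a ratio of real exponential sums, so by (F) it vanishes identically. Hence, on $\mathbb C$,
$$\frac{\partial_zB(w,z)}{B(w,z)}=\sum_{i=1}^ka_i(w)\frac{\partial_zB(w_i,z)}{B(w_i,z)}.$$
Every zero or pole of $B(w,\cdot)$ is a pole of the left side. It therefore belongs to the countable set $\mathcal Z$ of zeros of the functions $S(w_i,\cdot)$ and $S'(w_i,\cdot)$. By (2.9), for almost every $w$ neither $S(w,\cdot)$ nor $S'(w,\cdot)$ vanishes anywhere on $\mathcal Z$. So $B(w,\cdot)$ has no zeros or poles, and Lemma 1 applies. ∎

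Let $P$ and $P'$ be equivalent laws in the same model. Their full data distributions have the same null sets as $Q$. By Proposition 2 it suffices to prove (2.8).

**Model (a).** Fix $c$ outside a null set. By (2.5), $B(y)=B(a,c,y)$ does not depend on $a$. Let $F,F'$ be the two control distributions and $t,t'$ the two shifts. Write $F_t$ for $F$ shifted by $t$. Applying (2.7) in each arm gives
$$F'(dy)\propto B(y)F(dy),\qquad F'_{t'}(dy)\propto B(y)F_t(dy).$$
Thus $B(y-t')F_{t'}(dy)\propto B(y)F_t(dy)$. Put $\delta=t'-t$ and shift both sides by $-t$. For some $k>0$,
$$F_\delta(dy)=q(y)F(dy),\qquad q(y)=k\,\frac{B(y+t)}{B(y-\delta)}.\tag{A.1}$$
At each end of the real line, $\log B(y)$ is an affine function plus an exponentially small remainder. So $\log q(y)$ converges exponentially fast to a finite limit at each end.

Suppose that $\delta\ne0$. Let $I_n=\{y:n\le y/\delta<n+1\}$ and $p_n=F(I_n)$ for $n\in\mathbb Z$. By (A.1),
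$$p_{n-1}=\int_{I_n}q\,dF .$$
If one $p_n$ were zero, all would be zero, so all are positive. Moreover, $\log(p_{n-1}/p_n)$ converges exponentially fast to finite limits as $n\to\pm\infty$. Summing these increments gives
$$p_n\sim k_\pm e^{-\lambda_\pm|n|}\qquad(n\to\pm\infty)$$
with $k_\pm>0$ and finite $\lambda_\pm$. Since $\sum_np_n=1$, both $\lambda_\pm$ are positive. It follows that $\int e^{uy}F(dy)$ is finite exactly when $-\lambda_-<u\delta<\lambda_+$. This is a bounded open interval, contrary to assumption.

Hence $\delta=0$, and $q=1$ holds $F$-almost everywhere. The exponential sum
$$kS'(y+t)S(y)-S(y+t)S'(y)$$
then has infinitely many real zeros, so it vanishes identically by (F). Therefore $kB(z+t)=B(z)$ on $\mathbb C$. The set of zeros and poles of $B$ is invariant under the nonzero real shift $t$ and lies in a vertical strip, so it is empty. Lemma 1 gives (2.8).

**Model (b).** By (2.7), the measures $\nu$ and $\nu'$ have the same null sets. For almost every $w$, the function $\log B(w,\cdot)$ agrees $\nu$-almost everywhere with a linear combination of $1$, $\log(d\nu'/d\nu)$, the $T_j$ and the $T_j'$. Lemma 2 gives (2.8).

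**Model (c).** By (2.7), the two intervals $I_w$ coincide. On this interval $S'=Se^{G}$, where $G$ is holomorphic on the connected open set $I_w\cup(\mathbb C\setminus\mathbb R)$. The identity extends to that set, so $B(w,\cdot)$ has no nonreal zeros or poles. Lemma 1 gives (2.8). ∎

## Appendix B: Proof of Theorem 2

Number the patterns so that those with $\rho_r>\rho_0$ are $1,\ldots,N-1$. Let $\sigma$ be the cycle $0\to1\to\cdots\to N-1\to0$, fixing all other indices. For $z\in\mathbb R^{K+1}$ write $(z\circ\sigma)_r=z_{\sigma(r)}$ and
$$\phi_r(z)=\frac{e^{z_r-z_0}}{\sum_{j=0}^Ke^{z_j}}.$$
Let $e_0,\ldots,e_K$ be the coordinate vectors.

**Step 1: symmetric measures that reproduce $\rho$.** For $v\in\mathbb R^{K+1}$ and $\epsilon\ge0$, define the vector $x(v,\epsilon)$ by
$$x_r(v,\epsilon)=\sum_{k=0}^{N-1}E\,\phi_r(Z\circ\sigma^k),\qquad Z\sim\mathcal N(v,\epsilon I).$$
It is continuous in $\epsilon$ by dominated convergence. At $\epsilon=0$ it is a positive multiple of the vector with entries $\sum_{k=0}^{N-1}\exp(v_{\sigma^k(r)}-v_k)$. Take
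$$v^{(0)}=-L\sum_{r\ge N}e_r,\qquad v^{(j)}=L(e_j-e_0)\quad(j=1,\ldots,K),$$
and let $L\to\infty$. After positive rescaling, $x(v^{(0)},0)$ tends to $e_0+\cdots+e_{N-1}$. For $j\geq1$, the exponent $v^{(j)}_{\sigma^k(r)}-v^{(j)}_k$ equals $2L$ when $(k,r)=(0,j)$ and is at most $L$ otherwise. So $x(v^{(j)},0)$ tends to $e_j$ after positive rescaling.

These $K+1$ limits form a basis in which $\rho$ has strictly positive coordinates:
$$\rho=\rho_0(e_0+\cdots+e_{N-1})+\sum_{1\le j<N}(\rho_j-\rho_0)e_j+\sum_{j\ge N}\rho_je_j .$$
This property persists under small changes of the basis. We can therefore fix $L$ large and then $\epsilon>0$ small so that, with $\epsilon_0=2\epsilon$ and $\epsilon_1=\epsilon$,
$$\rho=\sum_{j=0}^Kd_{aj}\,x(v^{(j)},\epsilon_a),\qquad d_{aj}>0,\quad a=0,1.$$
Let $\nu_a=\sum_jd_{aj}\sum_{k=0}^{N-1}\delta_{v^{(j)}\circ\sigma^k}$, a weighted sum of point masses, and define
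$$\Gamma_a(dv,dz)=\nu_a(dv)\,\mathcal N(v,\epsilon_aI)(dz).$$
The measures $\nu_0$ and $\nu_1$ have the same finite support. The $z$-marginal of $\Gamma_a$ is invariant under $z\mapsto z\circ\sigma$, and $\int\phi_r\,d\Gamma_a=\rho_r$. Hence
$$\int\phi_r(z\circ\sigma^s)\,d\Gamma_a=\rho_r\qquad\text{for all }r\text{ and }0\le s<N.\tag{B.1}$$

**Step 2: the laws.** Choose $\kappa\in\mathbb R^{K+1}$ with distinct entries and with $\kappa_s=t_s$ for $s<N$. Choose $\lambda>\|\kappa\|^2/\epsilon$, and put $\omega_a=\lambda-\|\kappa\|^2/\epsilon_a>0$.

For $0\le s<N$, define $P_s$ as follows. Let $P_s(A=1)=1/2$. Given $A=a$, draw independently
$$Y\sim\mathcal N(0,1/\omega_a),\qquad (V,Z)\sim e^{-z_s}\,\Gamma_a(dv,dz).$$
Summing (B.1) over $r$ shows that the last measure has mass one. Then set $R=r$ with probability $\exp(Z_{\sigma^s(r)})/\sum_j\exp(Z_j)$. Finally put $U=Z-\kappa Y$, and for now regard $(U,V)$ as the confounder.

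The log odds of pattern $r$ against pattern $0$ is
$$U_{\sigma^s(r)}-U_s+(\kappa_{\sigma^s(r)}-\kappa_s)Y,$$
so (2.4) and (2.5) hold. Given $A=a$ and $Y$, the measure of $(V,Z)$ on the event $R=r$ is $\phi_r(z\circ\sigma^s)\,d\Gamma_a$. For $r=0$ this equals $d\Gamma_a/\sum_je^{z_j}$, which does not depend on $s$. For every $r$ its mass is $\rho_r$, by (B.1). Thus all the $P_s$ have frequencies $\rho$, the same distribution of $(A,Y,R)$, and the same distribution of $(A,Y,U,V)$ among complete cases.

**Step 3: the causal effects.** Under $P_s$, given $A=a$ and $V=v$, we have $Z\sim\mathcal N(v-\epsilon_ae_s,\epsilon_aI)$. Up to a term free of $y$, the log density of $Y$ given $(a,u,v)$ is
$$-\frac{\omega_ay^2}{2}-\frac{\|u+\kappa y-v+\epsilon_ae_s\|^2}{2\epsilon_a}.$$
Therefore
$$Y\mid a,u,v\sim\mathcal N\left\{-\frac{\kappa^{\mathrm T}(u-v)}{\lambda\epsilon_a}-\frac{\kappa_s}{\lambda},\ \frac1\lambda\right\}.$$
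In both arms $V$ has the same support and $U$ has a positive density given $V$, so (2.2) holds. Potential outcomes satisfying (2.1) and (2.3) are obtained by drawing them from these conditional distributions, independently of $A$ given $(U,V)$.

The conditional effect is $-\kappa^{\mathrm T}(U-V)/(2\lambda\epsilon)$, which is nonzero almost surely. For fixed $z\in\mathbb C$ and fixed $U_0,\ldots,U_{K-1}$, the equation $\sum_r\exp(U_r+\kappa_rz)=0$ holds for at most one value of $U_K$, which gives (2.9). So $P_s$ lies in all three models.

Since $E_s(U-V\mid A=a)=-\epsilon_ae_s$, the average causal effect is $3\kappa_s/(4\lambda)$. Multiplying $Y$ by $4\lambda/3$ makes it $t_s$ and preserves the other properties.

**Step 4: the prescribed patterns.** If $(U,V)$ is a block of confounders missing in every incomplete pattern, the laws are already equivalent, and both the log odds and the regression in each arm are linear. For arbitrary $m$ and arbitrary patterns, we encode $(U,V)$ so that losing any one confounder hides it entirely.

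Let $D\in[0,1)$ be the image of $(U,V)$ under a fixed Borel isomorphism. Draw $C_1,\ldots,C_{m-1}$ uniformly on $[0,1)$, independently of each other and of everything else, and set
$$C_m=D-\sum_{j<m}C_j\pmod 1 .$$
Then $(U,V)$ is a function of $C$, and $C$ is independent of the other variables given $(U,V)$. The properties established above therefore hold with $C$ as the confounder. Every proper subvector of $C$ is uniform and independent of $(A,Y,R)$. By Step 2, the observed data have the same distribution under all the $P_s$. ∎

## Appendix C: Proof of Theorem 3

Drop the subscript $1$ from $M_1$ and $\alpha_1$, and put $G_\alpha(x)=(1+e^{x+\alpha})/(1+e^x)$. For $\alpha\ne0$, this function is strictly monotone and bounded away from $0$ and $\infty$ on $\mathbb R$. For two equivalent laws, (2.7) in the control arm gives
$$G_{\alpha'}\{M'(c)\}=e^{k+b^{\mathrm T}c}\,G_\alpha\{M(c)\}$$
for some $k$ and $b$. This holds on a set of positive Lebesgue measure, and hence on $\mathbb R^m$ by analyticity. Boundedness forces $b=0$.

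If $M$ is constant, then so is $M'$. Both mechanisms then equal the observed $P(R=1\mid Y)$, so $S'=S$.

Otherwise $M'$ is a strictly monotone function of $M$. Both are affine in $c$, so $M'=pM+q$ with $p\ne0$. Then $G_{\alpha'}(px+q)=e^kG_\alpha(x)$ for all real $x$, and hence as meromorphic functions. The poles of $G_\alpha$ are the odd multiples of $i\pi$, and its zeros are those points shifted by $-\alpha$. Comparing poles gives $q=0$ and $p=\pm1$. Comparing zeros gives $\alpha'=p\alpha$. Thus $S'=S$ or $S'=e^{-M-\alpha y}S$.

In all cases (2.8) holds, and Proposition 2 completes the proof. ∎

## Appendix D: Proofs of Theorems 4 and 5

Every $\theta\in\Theta$ satisfies (2.9). To see this, fix $z$ and all components of $w$ except $c_1$. By (R2), the real part of $S_\theta(w,z)$ is an exponential sum in $c_1$ with constant term $1$. By (F) it has finitely many zeros, and by (R1) these have probability zero.

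**Step 1: population maximisers.** Let $\mu$ be the distribution of two independent complete cases, and let $\mu^\dagger$ be its image when $Y_1$ and $Y_2$ are exchanged. Both have the same null sets as the product of two copies of the distribution of $W$ and two copies of $\nu$. By (3.1), $d\mu^\dagger/d\mu=\exp\{-\Delta_{12}(\theta_*)\}$. The exchange reverses the sign of $\Delta_{12}(\theta)$. Writing $p_\theta=\operatorname{expit}\Delta_{12}(\theta)$, we obtain
$$E(h_\theta)=\frac{\rho_0^2}{2}\int\{p_{\theta_*}\log p_\theta+(1-p_{\theta_*})\log(1-p_\theta)\}\,d(\mu+\mu^\dagger).\tag{D.1}$$
This is maximal exactly when $\Delta_{12}(\theta)=\Delta_{12}(\theta_*)$ almost surely.

In that case, fixing $(w_2,y_2)$ by Fubini's theorem gives $l_\theta-l_{\theta_*}=u(w)+t(y)$ almost everywhere, for some functions $u,t$. So $\log(S_\theta/S_{\theta_*})(w,\cdot)$ agrees $\nu$-almost everywhere with a member of the span of $1$, $y$ and $t(y)$. Lemma 2, Proposition 1 and the nonsingularity of $\operatorname{var}(W)$ show that the $\xi_r$ are a relabelling of their true values. It then follows that
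$$(Y_1-Y_2)(\beta-\beta_*)^{\mathrm T}\{f(W_1)-f(W_2)\}=0$$
almost surely, so $\beta=\beta_*$ by (R1). The maximisers are therefore exactly the relabellings of $\theta_*$.

**Step 2: consistency.** Let
$$J=\|X_1\|+\|X_2\|+|Y_1-Y_2|\,\|f(W_1)-f(W_2)\|.$$
Uniformly in $\theta$, the gradient and Hessian of $h_\theta$ are bounded by constant multiples of $J$ and $J^2$. By (R1), $E(J^2)<\infty$. The law of large numbers for U-statistics, applied on finite nets of $\Theta$, gives uniform convergence of the normalised criterion. By Step 1, some relabelling of $\tilde\theta$ converges to $\theta_*$ in probability.

For $r\ne0$, Jensen's inequality and $N(\rho)=1$ give
$$E(\xi_{*r}^{\mathrm T}X\mid R=0)<\log E\{\exp(\xi_{*r}^{\mathrm T}X)\mid R=0\}=\log(\rho_r/\rho_0)\le0 .$$
Relabelling permutes the numbers $\xi_r^{\mathrm T}\bar X$ and subtracts the same amount from each. The second step of the procedure thus selects the convergent relabelling with probability tending to one, and $\hat\theta$ is consistent.

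**Step 3: positive definiteness.** Differentiating (D.1) gives
$$H=\frac{\rho_0^2}{2}\int p_{\theta_*}(1-p_{\theta_*})\,\nabla\Delta_{12}\nabla\Delta_{12}^{\mathrm T}\,d(\mu+\mu^\dagger),$$
with gradients evaluated at $\theta_*$. Suppose that $\dot\theta^{\mathrm T}H\dot\theta=0$, and let dots denote derivatives in the direction $\dot\theta$. Then $\dot\Delta_{12}=0$ almost surely. By Fubini's theorem there is $w_2$ such that, for almost every $w$, the difference
$$(\dot S/S)(w,y)-(\dot S/S)(w_2,y)$$
agrees $\nu$-almost everywhere with an affine function of $y$. By (F) this identity holds on $\mathbb C$. Every pole of $(\dot S/S)(w,\cdot)$ is therefore a zero of both $S(w,\cdot)$ and $S(w_2,\cdot)$. By (2.9), the function $G=(\dot S/S)(w,\cdot)$ is entire for almost every $w$.

As an entire quotient of entire functions of finite order, $G$ has finite order. Outside a vertical strip one term of $S$ dominates, so $|G(z)|\le k(1+|z|)$ there. Apply the Phragmén–Lindelöf principle in the strip to $G(z)/(z-z_0)$, where $z_0$ lies outside the closed strip. This gives a bound of the same form inside the strip, so $G$ is affine by Liouville's theorem. Thus
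$$\sum_{r=1}^K\{\dot M_r(w)+\dot\alpha_rz\}e^{M_r(w)+\alpha_rz}=G(z)\sum_{r=0}^Ke^{M_r(w)+\alpha_rz}.$$
The left side has no term with slope $0$, so $G=0$ by (F). Hence $\dot\alpha_r=0$ and $\dot M_r(W)=0$ almost surely for every $r$. By (R1), all $\dot\xi_r$ vanish, and then $\dot\beta=0$ as in Step 1. So $H$ is positive definite.

**Step 4: asymptotic normality.** With probability tending to one, $\hat\theta$ is an interior maximiser. Expand its score equation about $\theta_*$. The average Hessian converges to $-H$, by consistency, continuity and the bound in Step 2. The average score at $\theta_*$ is a U-statistic with mean zero and a square integrable kernel. By the projection theorem of Hoeffding (1948), it equals $2n^{-1}\sum_i\psi(O_i)+o_p(n^{-1/2})$. This proves Theorem 4. ∎

**Proof of Theorem 5.** For every integrable function $g$,
$$E\{1(R=0)S_{\theta_*}(W,Y)\,g(W,Y)\}=E\{g(W,Y)\}.\tag{D.2}$$
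Let $\gamma$ be the coefficient vector of the propensity score $e(C)$. On compact sets of $(\theta,\gamma)$, the summands of the weighted log likelihood and of $\hat\tau$, together with their first two derivatives, are bounded by $e^{k\|X\|}$ for some $k$. They therefore obey uniform laws of large numbers and have finite variances.

The weighted log likelihood is concave in $\gamma$. By Theorem 4 and (D.2), its average converges to the expected full data log likelihood. That limit is strictly concave and is maximised at the true $\gamma$, with nonsingular Hessian
$$-E\left[e(C)\{1-e(C)\}(1,C^{\mathrm T})^{\mathrm T}(1,C^{\mathrm T})\right].$$
So $\hat\gamma$ is consistent. Expanding its score equation in $(\theta,\gamma)$ and using Theorem 4 shows that it is asymptotically linear.

At the true parameters, the summand of $\hat\tau$ has mean $\tau$, by (D.2) and (2.1)–(2.3). A first-order expansion in $(\hat\theta,\hat\gamma)$ now expresses $\sqrt n(\hat\tau-\tau)$ as a normalised sum of independent, identically distributed variables with mean zero and finite variance, plus $o_p(1)$. The central limit theorem completes the proof. ∎

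## References

Beppu, K., Choi, J., Morikawa, K. and Im, J. (2022). Identification enhanced generalised linear model estimation with nonignorable missing outcomes. arXiv:2204.10508.

Cui, X., Guo, J. and Yang, G. (2017). On the identifiability and estimation of generalized linear models with parametric nonignorable missing data mechanism. *Computational Statistics & Data Analysis* **107**, 64–80.

Ding, P. and Geng, Z. (2014). Identifiability of subgroup causal effects in randomized experiments with nonignorable missing covariates. *Statistics in Medicine* **33**, 1121–1133.

Fefferman, C. (1994). Reconstructing a neural net from its output. *Revista Matemática Iberoamericana* **10**, 507–555.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* **19**, 293–325.

Kalbfleisch, J. D. (1978). Likelihood methods and nonparametric tests. *Journal of the American Statistical Association* **73**, 167–170.

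Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *Journal of the Royal Statistical Society, Series B* **62**, 773–786.

Liu, Y., Li, P. and Qin, J. (2022). Full-semiparametric-likelihood-based inference for non-ignorable missing data. *Statistica Sinica* **32**, 271–292.

Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. *Journal of the American Statistical Association* **111**, 1673–1683.

Miao, W. and Tchetgen Tchetgen, E. J. (2018). Identification and inference with nonignorable missing covariate data. *Statistica Sinica* **28**, 2049–2067.

Sun, J. and Fu, B. (2023). Identification and estimation of causal effects with confounders missing not at random. arXiv:2303.05878.

Tchetgen Tchetgen, E. J., Wang, L. and Sun, B. (2018). Discrete choice models for nonmonotone nonignorable missing data: identification and inference. *Statistica Sinica* **28**, 2069–2088.

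Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statistica Sinica* **24**, 1097–1116.

Yang, S., Wang, L. and Ding, P. (2019). Causal inference with confounders missing not at random. *Biometrika* **106**, 875–888.

Zuo, S., et al. (2026). Identification and estimation of the conditional average treatment effect with nonignorable missing covariates, treatment, and outcome. arXiv:2602.19378.
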